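# THE NUMBER OF REPEAT VISITS NEEDED TO SCREEN INTERVAL-CENSORED DATA AT THE COMPLETE-DATA MINIMAX BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many visits does model-free screening need in order to perform as well as it would with exact failure times? We study this question for $n$ subjects and $p$ covariates with values in $[0,1]$, where $\log n\ll\log p\ll n$. The investigator sets the visit times, independently across subjects and of the data. The signal of a covariate is its squared distance covariance with the failure time on a unit follow-up window. At most $n$ covariates are active, the others have zero signal, and no smoothness is assumed. With exact failure times, the minimax signal boundary is $\log p/(2n)$. We give a schedule and a procedure that attain this boundary, including its constant, with one visit per subject and a second visit for at most $m$ subjects, whenever
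$$m\gg m^*=\frac{n}{\log p}\,\log\Big(e+\frac{n}{\log^3p}\Big).$$
Thus $1+o(1)$ visits per subject suffice. If $\log p\ll n^{1/3}$, no schedule with $o(m^*)$ repeat visits attains even the order $\log p/n$, whatever the procedure. If $\log p\gg n^{1/3}$, no repeat visit is needed.

*Key words and phrases:* Distance covariance, interval-censored data, minimax boundary, model-free screening, visit schedule.

## 1. Introduction

Feature screening reduces a very large set of covariates to a short list that should contain all the important ones. Fan and Lv (2008) introduced it for linear models. Li, Zhong and Zhu (2012) gave a model-free version based on the distance correlation of Székely, Rizzo and Bakirov (2007). In follow-up studies the response is often an interval-censored (IC) failure time, so that one learns only whether the event has occurred by each visit. Visits are costly, and it is natural to ask how many are needed before the censoring stops mattering.

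Several screening methods exist for IC data. Hu et al. (2020) used the nonparametric maximum likelihood estimator of the survival function. Zhang, Du, Liu and Sun (2023) avoided that estimator by replacing the failure time with the length and an endpoint of the observed interval. For $p=\exp(n^\alpha)$ with $\alpha<1/3$, they proved sure screening when the squared distance correlation with this surrogate is at least of order $n^{-\kappa}$, where $\kappa<(1-3\alpha)/2$. Li, Cao, Sun and Tang (2023) treated massive samples, Chen, Lam and Liu (2023) studied a restricted mean criterion numerically for IC data, and Pak et al. (2024) considered selection in the Cox model. These works take the visits as given. To our knowledge, they do not determine when IC data can match complete data.

Work on estimation shows that the spacing of visits matters. With one visit, the distribution function is estimated at rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). Two visits with a regular joint density that is positive on the diagonal give $(n\log n)^{-1/3}$ (Birgé, 1999; Groeneboom and Ketelaars, 2011). Designed interval queries are also studied outside survival analysis, for example by Lau and Scarlett (2025) for estimating a mean. Closest to our schedule are the binary trees of intervals used by Cormode, Kulkarni and Srivastava (2019) for private range queries, and by Dai, Lin and Slivkins (2026) to estimate a distribution function in dynamic pricing.

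We start from the observation of Zhang et al. (2023) that the natural utility, which involves the failure time itself, is not directly estimable from IC data. We show that a vanishing fraction of well-placed second visits allows screening by the distance covariance with the failure time, with no minimax loss. For $p=\exp(n^\alpha)$, under Conditions C1 and C2 below and for visits scheduled independently across subjects, the results are as follows.

* If $0<\alpha<1/3$, the critical number of repeat visits has order $n^{1-\alpha}\log n$. Any larger order gives the exact complete-data boundary $\log p/(2n)$. Any smaller order loses an unbounded factor.
* In the same range, keeping consecutive visits a fixed distance apart loses a power of $n$, even if every subject is seen repeatedly.
* If $1/3<\alpha<1$, one visit per subject gives the exact boundary.

Section 2 gives the setting, Section 3 the schedule and procedure, and Section 4 the results. Section 5 discusses their limits. All proofs are in the Supplementary Materials that follow it.

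## 2. Notations, Assumptions and Distance Covariance

Let $(T_i,\mathbf Z_i)$, $i=1,\dots,n$, be independent copies of a failure time $T\ge0$ and covariates $\mathbf Z=(Z_1,\dots,Z_p)^T\in[0,1]^p$. The follow-up window is $[0,1]$. As in Zhang et al. (2023), the active set $\mathcal A$ consists of the indices $k$ for which the conditional survival function of $T$ given $\mathbf Z$ depends on $Z_k$.

A *schedule* assigns to subject $i$ a nonempty finite set $\mathcal V_i\subset[0,1]$ of visit times. The sets $\mathcal V_i$ are independent of one another and of all the $(T_j,\mathbf Z_j)$. They may be deterministic, and their laws may differ. One observes $\mathbf Z_i$, $\mathcal V_i$ and the statuses $1(T_i<u)$ for $u\in\mathcal V_i$. The number of *repeat visits* is
$$m=\sum_{i=1}^nE(|\mathcal V_i|-1).$$

The signal of $Z_k$ is $\theta_k=\mathrm{dcov}^2(Z_k,T\wedge1)$, which is zero exactly when $Z_k$ and $T\wedge1$ are independent. Let $\mathcal H=L^2[0,1]$, with norm $\|\cdot\|$, and let $\phi(z)=1(z\le\cdot)\in\mathcal H$. Then $\|\phi(z)-\phi(z')\|^2=|z-z'|$. Put
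$$\mu_k=E\phi(Z_k),\qquad F(t)=P(T<t),\qquad D_k(t)=E[\{\phi(Z_k)-\mu_k\}1(T<t)].$$
The Hilbert space representation of distance covariance (Lyons, 2013) gives
$$\theta_k=4\|D_k\|_2^2,\qquad \|D_k\|_2^2=\int_0^1\|D_k(t)\|^2dt. \tag{2.1}$$
For $I=[u,u')$, write $|I|=u'-u$, $F(I)=F(u')-F(u)$ and $D_k(I)=D_k(u')-D_k(u)$. Since $\|\phi(Z_k)-\mu_k\|\le1$,
$$\|D_k(I)\|\le F(I). \tag{2.2}$$
Nothing is assumed about $F$, which may have atoms or a singular part. Throughout, $\lambda=\log p$ and $m^*=(n/\lambda)\log(e+n/\lambda^3)$.

## 3. Multiscale Schedule and Screening Procedure

Choose integers $n_0$ and $m$, and a power of two $b=2^{j_0}$. Set
$$j_1=\max\{j_0,\lceil\log_2(n_0/b^2)\rceil\},\qquad \tau=(j_1-j_0)/m.$$
If $j_1=j_0$, take $m=0$ and $\tau=0$. The intervals $[(r-1)2^{-j},r2^{-j})\subset[0,1)$ have *level* $j$. Those of level $j_0$ are *roots*, those of level $j_1$ are *leaves*, and those of levels $j_0,\dots,j_1-1$ are *parents*. The two halves of a parent are its *children*.

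Divide the subjects into groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ of sizes $n_0$, $n_1=n-n_0-m\ge n/2$ and $m$. A subject in $\mathcal G_0\cup\mathcal G_1$ has one visit at a uniform time $U_i$, with status $\Delta_i=1(T_i<U_i)$. For a subject in $\mathcal G_2$, draw a level uniformly from $j_0+1,\dots,j_1$ and then an interval uniformly from that level. The two visits are at its endpoints.

Let $\mathcal G(I)$ be the set of subjects in $\mathcal G_2$ who were assigned $I$ and failed in $I$. Its size $N(I)$ is binomial with mean $\nu(I)=|I|F(I)/\tau$. Put $\widehat F(I)=\tau N(I)/|I|$. The first two steps do not use the covariates.

**Step 1: select one child of each parent.** For a parent $J$, let $I_J$ be the child with the smaller count, taking the left child in a tie. Give it the weight
$$c_J=\min\{1,b\widehat F(I_J)\}^{3/4}\,1\{N(I_J)\ge2\},$$
and put $v=\sum_Jc_J^2$. Call $J$ *heavy* if $c_J=1$. Starting from an interval $I$, move repeatedly to the unselected child until a leaf is reached. Let $t(I)$ be the right endpoint of that leaf.

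**Step 2: partition the window.** Let $\Omega$ be the union of $b$ leaves with the largest counts. If $j_1=j_0$, let $\Omega=[0,1)$. Compute the current status maximum likelihood estimator $\widetilde F$ from the subjects in $\mathcal G_0$ with $U_i\in\Omega$. This is a single isotonic regression. Cut $[0,1)$ at:

* $t(I)$ for each root $I$;
* $t(J)$ and $t(I_J)$ for each heavy $J$;
* the endpoints of the leaves in $\Omega$;
* the jumps of $\lfloor b\widetilde F\rfloor$.

This produces $\beta\le4b+2v+1$ cells.

**Step 3: compute two statistics.** Suppose that $n_B$ subjects of $\mathcal G_1$ have their visit in cell $B$, with mean status $\bar\Delta_B$. Define
$$Y_{kB}=\frac2{\sqrt{n_B}}\sum_{i\in\mathcal G_1:\,U_i\in B}(\Delta_i-\bar\Delta_B)\phi(Z_{ki}),\qquad Q_k=\sum_B\|Y_{kB}\|^2,$$
with $Y_{kB}=0$ if $n_B=0$. Thus $\|Y_{kB}\|^2$ is $n_B$ times the squared sample distance covariance of $Z_k$ and $\Delta$ within $B$. With $\widehat\mu_k$ the mean of $\phi(Z_{ki})$ over $\mathcal G_1$, define
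$$S_k=\sum_{J:\,c_J>0}\frac{c_J}{N(I_J)-1}\sum_{i\ne i'\in\mathcal G(I_J)}\langle\phi(Z_{ki})-\widehat\mu_k,\ \phi(Z_{ki'})-\widehat\mu_k\rangle .$$

**Step 4: threshold.** Let $R_W$ be the range of a standard Brownian motion on $[0,1]$, and set
$$K_s=E\exp(sR_W^2/2),\qquad q(y)=\inf_{0<s<1}\frac{y+\beta\log K_s}{2s}.$$
With $x=\log(np)$ and $C_0$ the universal constant of Lemma 2, put
$$\widehat\omega_k=\max\Big\{\frac{Q_k}{q(x)},\ \frac{S_k}{C_0(x+v)}\Big\},\qquad \widehat{\mathcal A}=\{k:\widehat\omega_k>1\}.$$

The statistic $Q_k$ detects the part of $D_k$ that is constant on cells, and $S_k$ detects variation within cells. Using only the child with the smaller count keeps a concentration of failure times from adding noise at every level. Both statistics can be computed by sorting and cumulative sums, in $O(n\log n)$ operations per covariate.

## 4. Asymptotic Properties

Let $\mathcal P(\theta)$ be the class of laws of $(T,\mathbf Z)$ satisfying the following conditions.

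**C1.** $\mathbf Z\in[0,1]^p$ and $|\mathcal A|\le n$.

**C2.** $\theta_k\ge\theta$ for $k\in\mathcal A$, and $\theta_k=0$ for $k\notin\mathcal A$.

Condition C1 covers rescaled genotypes. Condition C2 is the analogue, for the failure time itself, of the assumptions under which Zhang et al. (2023) prove ranking consistency. There is no other restriction on dependence among the covariates.

We first record the complete-data benchmark, which follows from a standard likelihood ratio argument.

**Proposition 1.** *Suppose that $\lambda\to\infty$, $\lambda=o(n)$ and $\log d=o(\lambda)$. Fix $\epsilon\in(0,1)$ and let $\theta=(1-\epsilon)\lambda/(2n)$. Every procedure $\widetilde{\mathcal A}$, even one that observes all the $T_i$ exactly, satisfies*
$$\inf_{\mathcal P(\theta)}P(\mathcal A\subseteq\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le d)\to0.$$

The first main result says that this benchmark can be reached with very few repeat visits. For a parameter $\eta$, take $n_0=\lceil\eta n\rceil$ and let $b$ be the power of two in $(\eta^2\lambda/2,\eta^2\lambda]$.

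**Theorem 1.** *The procedure of Section 3 selects some covariate with $\theta_k=0$ with probability at most $6/n$. Suppose further that $\log n\le\lambda=o(n)$, and fix $\epsilon>0$.*

*(a) Let $\lambda/\log n\to\infty$, $m/m^*\to\infty$ and $m=o(n)$. Take $\eta=\max(m^*/m,1/\lambda)^{1/4}$. Then, for $\theta=(1+\epsilon)\lambda/(2n)$,*
$$\inf_{\mathcal P(\theta)}P(\widehat{\mathcal A}=\mathcal A)\to1. \tag{4.1}$$

*(b) Let $\lambda^3/n\to\infty$ and take $\eta=(n/\lambda^3)^{1/6}$. Then the schedule eventually has no repeat visits, and (4.1) holds for the same $\theta$.*

*(c) Take $m=\min(\lceil m^*\rceil,\lfloor n/4\rfloor)$ and $\eta=1/5$. There is a constant $C_\epsilon$ such that, for $\theta=C_\epsilon\lambda/n$, the infimum in (4.1) is eventually at least $1-\epsilon$.*

When $\lambda/\log n\to\infty$ we have $m^*=o(n)$. Any budget of larger order than $m^*$ can therefore be reduced to meet the conditions of (a). The event $\widehat{\mathcal A}=\mathcal A$ implies both sure screening and ranking consistency. Part (c) gives the complete-data order also when $p\ge n$ grows only polynomially.

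The second main result applies to every schedule. An *inner gap* is an interval between two consecutive visits of one subject. For $g>0$, define
$$m(g)=\sum_{i=1}^nE\sum_{G\text{ an inner gap of subject }i}\min\Big(\frac{|G|}g,\frac g{|G|}\Big).$$
This is the effective number of repeat visits made after a delay comparable to $g$.

**Theorem 2.** *Consider any schedule as defined in Section 2. Let $M$ and $1/g$ be powers of two with $\max(2,\lambda)\le M\le1/g$, and suppose that*
$$0<\theta\le\frac1{1200}\min\Big\{\frac{\sqrt{\lambda M}}{n+m+M\,m(g)},\ \frac gM\Big\}. \tag{4.2}$$
*For every procedure $\widetilde{\mathcal A}$ based on the IC data, there is a law in $\mathcal P(\theta)$, with binary covariates and $|\mathcal A|=1$, such that*
$$P(\mathcal A\subseteq\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le\sqrt p)\le p^{-3/16}. \tag{4.3}$$

**Corollary 1.** *Suppose that $\lambda\to\infty$ and $\lambda^3/n\to0$. The conclusion (4.3) holds for all large $n$ in each of the following cases.*

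*(a) $m=o(m^*)$, $m=O(n)$ and $\theta=C\lambda/n$, for any fixed $C>0$. The condition $m=O(n)$ is automatic if $p\ge n$.*

*(b) Consecutive visits are always at least a fixed $\delta>0$ apart, and $\theta=c_\delta(\sqrt\lambda/n)^{4/5}$ for a suitable $c_\delta>0$.*

For $\log n\ll\lambda\ll n^{1/3}$, Theorem 1(a) and Corollary 1(a) identify $m^*$ as the critical order, including its logarithmic factor. The formula has a simple reading. The relevant delays range from about $\lambda^2/n$ to about $1/\lambda$. This range contains about $\log_2(n/\lambda^3)$ doublings, and each needs an effective number of repeat visits of order $n/\lambda$. The range disappears when $\lambda$ passes $n^{1/3}$.

## 5. Discussion and Concluding Remarks

The interval length, which Zhang et al. (2023) use as part of the response, also governs how much the data can reveal. When the lengths are spread over the right scales, a vanishing fraction of second visits removes the minimax cost of censoring for marginal screening.

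The results have several limits. The constant $1/2$ is a worst-case constant, and exact failure times may do better for a particular law of $T$. Theorem 1 needs visits that are controlled by the investigator, including some very short delays. Theorem 2 uses independence of the visit times across subjects, so it does not cover jointly randomized or sequential schedules. We do not determine the boundary when $m\ll m^*$ and $\lambda\ll n^{1/3}$, nor the least budget giving the exact constant when $\lambda\asymp n^{1/3}$. Like other marginal methods, the procedure can miss covariates that matter only jointly. We have not studied its numerical performance.

## Supplementary Materials

In S1–S3, $C$ denotes a universal constant, and all $O_P$ bounds are uniform over the law of $(T,\mathbf Z)$. Let $\mathcal F$ be generated by the visits and statuses in $\mathcal G_0\cup\mathcal G_2$, together with the cell labels and statuses in $\mathcal G_1$. Given $\mathcal F$, the covariate vectors of different subjects are independent. For $i\in\mathcal G(I)$, the conditional law of $\mathbf Z_i$ is that of $\mathbf Z$ given $T\in I$.

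### S1. Concentration

The first lemma supplies the exact constant. It uses Gaussian linearization, as in Hsu, Kakade and Zhang (2012).

**Lemma 1.** *Let $X_i\in[0,1]$ be independent, let $\sum_iw_i^2\le1$, and put $Y=\sum_iw_i\{\phi(X_i)-E\phi(X_i)\}$. Then $E\exp(2s\|Y\|^2)\le K_s<\infty$ for $0<s<1$.*

*Proof.* Let $W$ be an independent Brownian motion. Then
$$\exp(2s\|Y\|^2)=E_W\exp\Big(2\sqrt s\int_0^1Y\,dW\Big),\qquad \int_0^1Y\,dW=-\sum_iw_i\{W(X_i)-E_XW(X_i)\}.$$
Given $W$, each $W(X_i)$ lies in an interval of length $R_W$. Hoeffding's lemma bounds the expectation of the exponential over the $X_i$ by $\exp(sR_W^2/2)$.

The range $R_W=\sup_{u,u'}\{W(u)-W(u')\}$ is the supremum of a centered Gaussian process with maximal variance one. The Borell–TIS inequality gives $P(R_W>ER_W+y)\le e^{-y^2/2}$, so $K_s<\infty$. ∎

The weights in $Y_{kB}$ have sum zero and sum of squares $4\bar\Delta_B(1-\bar\Delta_B)\le1$. Applying Lemma 1 conditionally in each cell, and then Markov's inequality, gives
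$$P\Big\{\sum_B\|Y_{kB}-E(Y_{kB}\mid\mathcal F)\|^2>q(y)\ \Big|\ \mathcal F\Big\}\le e^{-y}. \tag{S.1}$$

Put $a_{kJ}=E\{\phi(Z_k)\mid T\in I_J\}-\mu_k$, with $a_{kJ}=0$ if $F(I_J)=0$. Then $D_k(I_J)=F(I_J)a_{kJ}$. Define
$$\Gamma_k=\sum_Jc_JN(I_J)\|a_{kJ}\|^2.$$

**Lemma 2.** *There is a universal $C_0$ such that, for each $k$ and $y\ge1$, with probability at least $1-5e^{-y}$,*
$$\Gamma_k/4-C_0(y+v)\le S_k\le3\Gamma_k+C_0(y+v).$$

*Proof.* Condition on $\mathcal F$ and the covariates of $\mathcal G_1$. Let $a_J'=a_{kJ}+\mu_k-\widehat\mu_k$, and define $\Gamma'$ as $\Gamma_k$ with $a'_J$ in place of $a_{kJ}$. For $i\in\mathcal G(I_J)$, put $\xi_i=\phi(Z_{ki})-\mu_k-a_{kJ}$. These vectors are independent and centered, and $\|\xi_i\|\le1$. Summing over $J$ with $c_J>0$, we have
$$S_k=\Gamma'+2\sum_Jc_J\sum_{i\in\mathcal G(I_J)}\langle a_J',\xi_i\rangle+\sum_Jc_J\zeta_J,$$
where
$$\zeta_J=\frac{\|\sum_{i\in\mathcal G(I_J)}\xi_i\|^2-\sum_{i\in\mathcal G(I_J)}\|\xi_i\|^2}{N(I_J)-1}.$$
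Since $c_J\le1$, Hoeffding's inequality bounds the absolute value of the linear term by $C\sqrt{y\Gamma'}$, outside an event of probability $2e^{-y}$.

The $\zeta_J$ are independent and centered, and $|\zeta_J|\le2\|N(I_J)^{-1/2}\sum_i\xi_i\|^2+2$. Lemma 1 gives $Ee^{|\zeta_J|/2}\le eK_{1/2}$. Bernstein's inequality for subexponential variables then gives $|\sum_Jc_J\zeta_J|\le C(\sqrt{yv}+y)$, outside an event of probability $2e^{-y}$. Hence
$$|S_k-\Gamma'|\le\Gamma'/2+C(y+v).$$

Unconditionally, Lemma 1 gives $n_1\|\widehat\mu_k-\mu_k\|^2\le y+\log K_{1/2}$ with probability at least $1-e^{-y}$. As $\sum_Jc_JN(I_J)\le m\le n_1$, this implies $\Gamma_k/2-Cy\le\Gamma'\le2\Gamma_k+Cy$. Combining the bounds proves the lemma. ∎

### S2. Approximation by the partition

For a parent $J$, let $J^\circ$ be a child of smaller true mass, and put $f_J=F(J^\circ)$. Define
$$\mathcal C_r=\{J:2^{-r-1}<f_J\le2^{-r}\},\qquad r\ge1.$$
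The intervals $J^\circ$ with $J\in\mathcal C_r$ are disjoint. Indeed, $J_1^\circ\subsetneq J_2^\circ$ implies $J_1\subseteq J_2^\circ$, and hence $f_{J_1}\le f_{J_2}/2$. It follows that $|\mathcal C_r|\le2^{r+1}$.

Part (i) of the next lemma is the standard bound for sparse dyadic families.

**Lemma 3.** *(i) For $u\in\{2,3\}$ and $y_J\ge0$,*
$$\int\Big(\sum_{J\in\mathcal C_r}y_J1_J\Big)^u\le C\sum_{J\in\mathcal C_r}|J|y_J^u.$$
*(ii) For every family $\mathcal B$ of parents,*
$$\int\Big(\sum_{J\in\mathcal B}f_J1_J\Big)^2\le C\sum_{J\in\mathcal B}|J|f_J^2.$$

*Proof.* Let $w\ge0$ have dyadic maximal function $w^*$. Since $\int_Jw\le2\int_{J^\circ}w^*$,
$$\int w\sum_{J\in\mathcal C_r}y_J1_J\le2\int w^*\sum_{J\in\mathcal C_r}y_J1_{J^\circ}.$$
Hölder's inequality, Doob's maximal inequality and disjointness of the $J^\circ$ give (i) by duality.

For (ii), let $h_r(t)$ count the members of $\mathcal B\cap\mathcal C_r$ that contain $t$, and put $V^2=\sum_r4^{-r}h_r^3$. If $h_r\ge1$, then $2^{-r}\le V$ and $h_r\le(2^rV)^{2/3}$. Therefore
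$$\sum_{J\in\mathcal B}f_J1_J\le\sum_r2^{-r}h_r\le V^{2/3}\sum_{r:\,2^{-r}\le V}2^{-r/3}\le5V.$$
Part (i) with $u=3$ gives $\int V^2\le C\sum_{J\in\mathcal B}|J|f_J^2$. ∎

Let $\Pi$ be the orthogonal projection that averages a function over each cell. The next lemma is the main step. It shows that whatever the partition misses is controlled by $\Gamma_k$, apart from one remainder common to all covariates. Its decomposition is a data-driven version of the heavy-path idea of Sleator and Tarjan (1983).

**Lemma 4.** *If $b,n_0\to\infty$, then $v=O_P(b)$ and $\beta=O_P(b)$. Moreover, there is a random variable $R$ with $R^2=O_P(\tau+b/n_0)$ such that, simultaneously for all $k$,*
$$\|D_k-\Pi D_k\|_2\le C\sqrt{\tau\Gamma_k/b}+R.$$

*Proof.* If $j_1=j_0$, there are no parents and no leaves outside $\Omega$, so the corresponding terms below are absent.

*Size of the partition.* A binomial variable $N$ with mean $\nu$ satisfies $E\{N^21(N\ge2)\}\le2E\{N(N-1)\}\le2\nu^2$. By Jensen's inequality, $E\{N^{3/2}1(N\ge2)\}\le2\nu^{3/2}$. Since $N(I_J)\le N(J^\circ)$, we get $Ec_J^2\le\min\{1,2(bf_J)^{3/2}\}$. Thus
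$$Ev\le\sum_r2^{r+1}\min\{1,2(b2^{-r})^{3/2}\}\le Cb,$$
which proves the first two claims.

*Decomposition.* Put
$$D_k^{(j)}(u)=\sum_{I\text{ of level }j}D_k(I)1\{t(I)\le u\}.$$
On each leaf, $D_k^{(j_1)}$ equals the value of $D_k$ at the left endpoint. A parent and its unselected child have the same point $t(\cdot)$. Telescoping over levels therefore gives
$$D_k=D_k^{(j_0)}+\sum_JD_k(I_J)e_J+\{D_k-D_k^{(j_1)}\}, \tag{S.2}$$
where $e_J(u)=1\{t(I_J)\le u\}-1\{t(J)\le u\}$ and $|e_J|\le1_J$.

The first term and the terms with heavy $J$ are constant on cells, so they do not contribute to $D_k-\Pi D_k$. Divide the other parents into three classes:

* $J$ is *reversed* if $F(I_J)>4f_J$;
* $J$ is *undercounted* if it is not reversed and $N(I_J)<\max\{2,\nu(J^\circ)/2\}$;
* $J$ is *regular* otherwise.

We use $\nu(I)=|I|F(I)/\tau$ for all dyadic $I$. Along the intervals containing a given point, this quantity at least halves at each level. Consequently,
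$$\sum_IF(I)\nu(I)e^{-\nu(I)/16}=E\sum_{I\ni T}\nu(I)e^{-\nu(I)/16}\le C. \tag{S.3}$$

*Reversed parents.* Let $J^+$ be the child other than $J^\circ$. Reversal requires $\nu(J^+)>4\nu(J^\circ)$ and $N(J^+)\le N(J^\circ)$. By the multinomial generating function, its probability is at most
$$E\,2^{N(J^\circ)-N(J^+)}\le e^{\nu(J^\circ)-\nu(J^+)/2}\le e^{-\nu(J^+)/4}\le e^{-\nu(J)/16}.$$
By (2.2), these parents contribute to (S.2) a function of norm at most
$$R_1=\Big\|\sum_{J\text{ reversed}}F(J)1_J\Big\|_2.$$
Expand the square over nested pairs and use $\sum_{I\subseteq J}|I|F(I)\le2|J|F(J)$. This gives $R_1^2\le4\sum_{J\text{ reversed}}|J|F(J)^2$. Hence $ER_1^2\le C\tau$ by (S.3).

*Undercounted parents.* A parent is undercounted with probability at most $2e^{-\nu(J^\circ)/8}$. If $\nu(J^\circ)\ge4$, this follows from the binomial Chernoff bound applied to both children. Otherwise the bound exceeds one. These parents contribute a function of norm at most
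$$R_2=4\Big\|\sum_{J\text{ undercounted}}f_J1_J\Big\|_2.$$
Lemma 3(ii) and (S.3) give
$$ER_2^2\le C\tau\sum_JF(J^\circ)\nu(J^\circ)e^{-\nu(J^\circ)/8}\le C\tau.$$

*Regular parents.* Here $f_J/2\le\widehat F(I_J)<1/b$, so $f_J<2/b$ and $c_J\ge(bf_J/2)^{3/4}$. Also $|J|f_J=2\tau\nu(J^\circ)\le4\tau N(I_J)$. Therefore
$$|J|\,\|D_k(I_J)\|^2\le16|J|f_J^2\|a_{kJ}\|^2\le C\frac\tau b(bf_J)^{1/4}c_JN(I_J)\|a_{kJ}\|^2.$$
Apply Lemma 3(i) within each $\mathcal C_r$ and the triangle inequality across $r$. The contribution of the regular parents has norm at most
$$C\sqrt{\tau\Gamma_k/b}\sum_{r:\,2^{-r}<4/b}(b2^{-r})^{1/8}\le C\sqrt{\tau\Gamma_k/b}.$$

*Leaves outside $\Omega$.* The leaf length is $\ell=2^{-j_1}\le b^2/n_0$. The last term of (S.2), restricted to the complement of $\Omega$, has squared norm at most $R_3^2=\ell\sum_{I\not\subseteq\Omega}F(I)^2$. Here and in the rest of this paragraph, sums are over leaves. Every leaf outside $\Omega$ has $\widehat F(I)\le b^{-1}\sum_{I'}\widehat F(I')$. Thus
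$$R_3^2\le\frac{2\ell}b\Big\{\sum_I\widehat F(I)\Big\}^2+2\ell\sum_I\{\widehat F(I)-F(I)\}^2.$$
The leaf counts and their total are binomial, so
$$ER_3^2\le\frac{2\ell}{b}\Big(1+\frac\tau\ell\Big)+2\tau\le\frac{2b}{n_0}+4\tau.$$

*Leaves inside $\Omega$.* The set $\Omega$ is a union of cells, and $D_k^{(j_1)}1_\Omega$ is constant on cells. It remains to bound $D_k-\Pi D_k$ on $\Omega$. For each cell $B$, (2.2) gives
$$\int_B\|D_k-\Pi D_k\|^2=\frac1{2|B|}\iint_{B\times B}\|D_k(u)-D_k(u')\|^2\,du\,du'\le\int_B(F-\Pi F)^2.$$
Since $\lfloor b\widetilde F\rfloor/b$ is almost everywhere constant on each cell, the sum over the cells in $\Omega$ is at most
$$R_4^2=2\int_\Omega(\widetilde F-F)^2+2|\Omega|/b^2.$$

We use the following known result. From $N$ current status observations with inspection law $G$, the maximum likelihood estimator satisfies $\int(\widetilde F-F)^2dG=O_P(N^{-2/3})$. This is the Hellinger bound of van de Geer (2000, Theorem 7.4 and Example 7.4.3). It is uniform in $F$ and $G$, because both the constants in that theorem and the bracketing entropy bound for bounded monotone functions are universal.

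The set $\Omega$ is independent of $\mathcal G_0$, and $|\Omega|=b\ell$. The number of visits from $\mathcal G_0$ in $\Omega$ is binomial, with mean $n_0b\ell$ between $\min(n_0,b^3/2)$ and $b^3$. Applying the result conditionally, with $G$ uniform on $\Omega$, gives
$$R_4^2=O_P\{b\ell(n_0b\ell)^{-2/3}\}+2\ell/b=O_P(b/n_0).$$
None of $R_1,\dots,R_4$ depends on $k$. Their sum is the required $R$. ∎

### S3. Proof of Theorem 1

If $\theta_k=0$, then $E(Y_{kB}\mid\mathcal F)=0$ and $\Gamma_k=0$. By (S.1) and Lemma 2, $P(k\in\widehat{\mathcal A})\le6e^{-x}$. A union bound over $k$ gives the first assertion.

For a cell $B$ and a generic subject of $\mathcal G_1$, let $\pi_B=P(\Delta=1\mid U\in B)$ and
$$\delta_{kB}=E\{\phi(Z_k)\mid U\in B,\Delta=1\}-E\{\phi(Z_k)\mid U\in B,\Delta=0\}.$$
Set $\delta_{kB}=0$ if $\pi_B\in\{0,1\}$. Then $\|\delta_{kB}\|\le1$, and
$$E(Y_{kB}\mid\mathcal F)=2\sqrt{n_B}\,\bar\Delta_B(1-\bar\Delta_B)\delta_{kB},\qquad \Pi D_k=\pi_B(1-\pi_B)\delta_{kB}\ \text{ on }B.$$
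Define
$$R_0^2=4\sum_B\Big\{\sqrt{n_B}\,\bar\Delta_B(1-\bar\Delta_B)-\sqrt{n_1|B|}\,\pi_B(1-\pi_B)\Big\}^2.$$
Given the partition, $E\{n_B(\bar\Delta_B-\pi_B)^2\}\le1/4$ and $E(\sqrt{n_B}-\sqrt{n_1|B|})^2\le1$. Thus $R_0^2$ has conditional mean at most $3\beta$.

Apply (S.1) with $y=2\log n$, and Lemma 2 with $y=x$, to each $k\in\mathcal A$. With probability at least $1-6/n$, all active $k$ satisfy
$$2\sqrt{n_1}\,\|\Pi D_k\|_2\le\sqrt{Q_k}+\sqrt{q(2\log n)}+R_0,\qquad \Gamma_k\le4S_k+4C_0(x+v).$$
If such a $k$ is not selected, then $Q_k\le q(x)$ and $\Gamma_k\le8C_0(x+v)$.

In all three parts of the theorem, $b,n_0\to\infty$ and eventually $n_1\ge n/2$. Fix $s\in(0,1)$. By (2.1) and Lemma 4, on the event above, every $k\in\mathcal A\setminus\widehat{\mathcal A}$ satisfies
$$\sqrt{\theta_k}\le\sqrt{\frac{x}{2sn_1}}+O_P(\sqrt\rho),\qquad \rho=\frac{\log n}n+\frac b{n_0}+\tau\Big(1+\frac xb\Big), \tag{S.4}$$
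where the remainder does not depend on $k$.

The choices of $b$ and $n_0$ give
$$b/n_0\le\eta\lambda/n,\qquad 1+x/b\le5\eta^{-2},\qquad j_1-j_0\le C\eta^{-1}\log(e+n/\lambda^3).$$
Hence
$$\frac{n\rho}\lambda\le\frac{\log n}\lambda+\eta+C\eta^{-3}\frac{m^*}m, \tag{S.5}$$
where the last term is absent if $j_1=j_0$.

In (a), $\eta\to0$ and $m^*/m\le\eta^4$, so $\rho=o(\lambda/n)$. In (b), $\eta\to0$ and eventually $b^3\ge n/8\ge n_0$. Then $j_1=j_0$, and again $\rho=o(\lambda/n)$. In both cases $x\sim\lambda$ and $n_1\sim n$. Choose $s$ with $1/s<1+\epsilon$. With probability tending to one, (S.4) contradicts $\theta_k\ge(1+\epsilon)\lambda/(2n)$, so no active covariate is missed.

In (c), $m^*\le2n$ for large $n$, so $m\ge m^*/10$. By (S.5), $\rho=O(\lambda/n)$. The right side of (S.4) is therefore $O_P(\sqrt{\lambda/n})$, and a sufficiently large $C_\epsilon$ gives the claim. ∎

### S4. Proofs of the lower bounds

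In both constructions, $P_0$ denotes the law of the data when the covariates are independent Bernoulli$(1/2)$ variables, independent of $T$. Under $P_k$, only $Z_k$ is related to $T$, and the other covariates remain independent of $(T,Z_k)$. Write $\Lambda_k=dP_k/dP_0$ and
$$\mathcal E_k=\{k\in\widetilde{\mathcal A},\ |\widetilde{\mathcal A}|\le d\}.$$
Then $\sum_kP_0(\mathcal E_k)\le d$.

*Proof of Proposition 1.* Let $T$ be uniform on $\{0,1\}$. Under $P_k$, given $T$, let $Z_k=T$ with probability $(1+r)/2$. By (2.1), $\theta_k=r^2/4$, so take $r^2=2(1-\epsilon)\lambda/n\to0$.

Under $P_k$, the variable $\log\Lambda_k$ has mean $n\{r^2/2+O(r^4)\}=(1-\epsilon+o(1))\lambda$ and variance $O(\lambda)$. By Chebyshev's inequality,
$$\frac1p\sum_kP_k(\mathcal E_k)\le P_1(\Lambda_1>p^{1-\epsilon/2})+d\,p^{-\epsilon/2}\to0.\qquad∎$$

*Proof of Theorem 2.* We use Ingster's random-sign method (Ingster and Suslina, 2003). The perturbation is placed where a trace bound shows the information to be small. This device is familiar from communication-constrained inference (Acharya, Canonne and Tyagi, 2020; Barnes, Han and Özgür, 2020).

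Divide $[0,1]$ into $1/(Mg)$ windows of length $Mg$. For a given window, let the law of $T$ put mass $1/3$ at each endpoint and spread mass $1/3$ uniformly between them. Divide the window into $M$ intervals of length $g$, and let $\psi_r$ be the symmetric tent function of height one on the $r$th interval.

The visits of a subject divide $[0,\infty)$ into gaps $G=[u,u')$. Write $\psi_r(G)=\psi_r(u')-\psi_r(u)$ and define
$$H_{rr'}=\sum_{i=1}^nE\sum_{G\text{ a gap of subject }i}\frac{\psi_r(G)\psi_{r'}(G)}{F(G)}.$$
Gaps with $F(G)=0$ have all increments zero and are omitted. The matrix $H$ is positive semidefinite. At most two increments are nonzero for each gap, so $H\preceq2\,\mathrm{diag}(H)$.

A gap contributes to the trace only if it has an endpoint inside the open window. There are two cases.

* If the gap contains an atom, then $F(G)\ge1/3$. It contributes at most three times the number of its endpoints inside the open window.
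* Otherwise it is an inner gap contained in the window. Then $F(G)=|G|/(3Mg)$ and $\sum_r\psi_r(G)^2\le8\min(1,|G|/g)^2$. It contributes at most $24M\min(|G|/g,g/|G|)$.

Each visit is an endpoint of at most two gaps. Put $\bar n=n+m+M\,m(g)$. The sum of the traces over all windows is at most
$$6(n+m)+24M\,m(g)\le24\bar n.$$
Choose a window with $\mathrm{tr}\,H\le24Mg\bar n$. Keep the $M/2$ tents with the smallest diagonal entries, each of which is at most $48g\bar n$. The corresponding submatrix $H_0$ satisfies $\|H_0\|_{\rm op}\le96g\bar n$.

Set $h^2=6\theta/(Mg)$. For signs $\sigma_r$, let $\psi_\sigma=h\sum_r\sigma_r\psi_r$, where the sum is over the retained tents. Let $Z_k$ be Bernoulli$(1/2)$ and
$$P(T<t\mid\mathbf Z)=F(t)+(2Z_k-1)\psi_\sigma(t).$$
The second bound in (4.2) gives $h\le1/(6M)$. Thus $|\psi_\sigma'|\le1/(3Mg)$, and these are valid conditional laws. They have $\mathcal A=\{k\}$, and (2.1) gives $\theta_k=\int\psi_\sigma^2=h^2Mg/6=\theta$. So they belong to $\mathcal P(\theta)$.

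Let $P_k$ be the law of the IC sample averaged over independent uniform signs. For fixed $\sigma$, a subject observed to fail in the gap $G$ has likelihood ratio $1+(2Z_k-1)\psi_\sigma(G)/F(G)$. Let $\sigma'$ be an independent copy of $\sigma$. Independence across subjects and $1+y\le e^y$ give
$$E_0\Lambda_k^2\le E_{\sigma,\sigma'}\exp(h^2\sigma^TH_0\sigma').$$
The first bound in (4.2) gives
$$h^2\|H_0\|_{\rm op}\le576\,\theta\bar n/M\le\tfrac12\sqrt{\lambda/M}\le\tfrac12.$$
Since $\cosh y\le e^{y^2/2}$, replacing $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase the expectation. Therefore
$$E_0\Lambda_k^2\le\det(\mathrm{Id}-h^4H_0^2)^{-1/2}\le\exp\Big(\frac M2h^4\|H_0\|_{\rm op}^2\Big)\le p^{1/8}.$$
With $d=\sqrt p$, the Cauchy–Schwarz inequality yields
$$\frac1p\sum_kP_k(\mathcal E_k)\le(p^{1/8}d/p)^{1/2}=p^{-3/16}.$$
Some pair $(k,\sigma)$ therefore satisfies (4.3). ∎

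*Proof of Corollary 1.* For (a), fix $K\ge1$ and let $M$ be the power of two in $[K\lambda,2K\lambda)$. For every $y>0$, the sum of $\min(y/g,g/y)$ over dyadic $g$ is at most four. Hence $\sum_gm(g)\le4m$.

The interval $[M^2/n,1/M]$ contains at least $\log_2(n/M^3)$ dyadic values of $g$. One of them has
$$M\,m(g)\le\frac{4Mm}{\log_2(n/M^3)}=o(n),$$
because $m=o(m^*)$. For this value, $g/M\ge M/n\ge\sqrt{\lambda M}/n$. The right side of (4.2) is thus eventually at least $c\sqrt K\,\lambda/n$, where $c>0$ depends only on the bound on $m/n$. Choose $K$ so that $c\sqrt K\ge C$.

For (b), let $M$ be the smallest power of two that is at least $(n^2/\lambda)^{1/5}$, and take $g=1/M$. Then $M\ge\lambda$ for large $n$. Also $m\le n/\delta$ and $M\,m(g)\le m/\delta$. Both terms in the minimum in (4.2) are at least a positive multiple, depending only on $\delta$, of $(\sqrt\lambda/n)^{4/5}$. ∎
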